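# Fine support versus support in strong stationarity for optimal control of the obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the strong stationarity system for distributed control of the obstacle problem, the adjoint state vanishes quasi-everywhere (q.e.) on the fine support of the contact force. We determine when it also vanishes q.e. on the ordinary support. For the Laplacian and constant control bounds $u_a<0<u_b$, this holds if $f+\Delta\psi$ is Dini continuous and the derivative of the observation term lies in $L^q$ with $q>n/2$. Here $f$ is the source and $\psi$ the obstacle. Both assumptions are sharp. For every concave non-Dini modulus ($n\ge2$), and for $q=n/2$ ($n\ge3$), we construct a problem whose unique minimizer violates the conclusion on a set of positive $(n-1)$-dimensional measure. For tracking problems with smooth $f,\psi$ and desired states in $L^2$, the conclusion is therefore valid in general exactly when $n\le3$.

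## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be nonempty, open and bounded. This paper concerns the problem

$$
\begin{aligned}
\text{Minimize}\quad& j(y)+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\\
\text{over}\quad&(y,u,\xi)\in H_0^1(\Omega)\times L^2(\Omega)\times H^{-1}(\Omega)\\
\text{subject to}\quad&-\Delta y=u-\xi+f,\qquad 0\ge y-\psi\perp\xi\ge0,\qquad u_a\le u\le u_b .
\end{aligned}\tag{P}
$$

We take $j:H_0^1(\Omega)\to\mathbb R$ Fréchet differentiable, $\alpha>0$, $f\in H^{-1}(\Omega)$, and $\psi\in H^1(\Omega)$ with $\min(\psi,0)\in H_0^1(\Omega)$. Throughout, the bounds are constants with $-\infty\le u_a<0<u_b\le\infty$.

Strong stationarity of local minimizers $(\bar y,\bar u,\bar\xi)$ is due to Mignot [1976] without control constraints and to Wachsmuth [2014] with them. The latter paper also identifies the strictly active set, on which the adjoint state $p$ vanishes, as the *fine support* of $\bar\xi$. This description is used, for instance, by Harder and Wachsmuth [2018] and Rauls and Wachsmuth [2020].

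Wachsmuth [2014, App. A] ends by warning that the ordinary support, which can be larger, does not describe the critical cone. That warning concerns all elements of the cone. It leaves open whether the adjoint state satisfies the stronger condition

$$p=0\quad\text{q.e. on }\operatorname{supp}\bar\xi .\tag{S}$$

This would be immediate if $p$ were continuous. The adjoint equation, however, only makes $p^+$ and $p^-$ subsolutions, and a nonzero bounded subsolution can vanish on a dense open set. Christof and Wachsmuth [2021] compute the control almost everywhere on the active set, but this gives no information on Lebesgue null sets of positive capacity.

We show that (S) is governed by two thresholds.

- If $f+\Delta\psi$ is Dini continuous and $j'(\bar y)\in L^q(\Omega)$ with $q>n/2$, then (S) holds. In fact, $\bar u$ is continuous in the usual sense at quasi-every point (Theorem 4.5). The control constraints may be active, and $f+\Delta\psi$ may vanish or change sign.
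- For every concave non-Dini modulus, (S) fails for some $f$ with that modulus, a constant obstacle and a linear $j$ with smooth density. For $n\ge3$ it also fails for smooth $f$, a constant obstacle and some $j'(\bar y)\in L^{n/2}(\Omega)$ (Theorem 5.1).

We also show that smooth data allow neither "everywhere" in (S) when $n\ge3$, nor the use of the ordinary support in the sign condition on the second multiplier without loss of information. The endpoint $n=2$, $q=1$ is not decided here.

The closest regularity results known to us concern the biharmonic obstacle problem. Frehse [1973] bounded the second derivatives of its solutions, and Caffarelli and Friedman [1979] proved their continuity in the plane. From these works we take two ideas: a one-sided inequality for the biharmonic kernel, and the passage from the contact set to the whole space by potential theory. In (P), the contact force and the upper control bound add terms to which the kernel inequality does not apply. We control them by a Gronwall argument across scales (Lemma 4.1).

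The counterexamples let a Hessian change slowly across scales. This device is classical for Poisson's equation, see Gilbarg and Trudinger [2001, Problem 4.9], and a related slow rotation appears for the obstacle problem in Blank [2001]. Contact sets with accumulating components go back to Schaeffer [1977].

Section 2 collects estimates for potentials. Section 3 derives pointwise properties of stationary points, and Section 4 proves (S). The counterexamples are in Section 5. Their building block is computed in Appendix A.

### Notation

We write $B_r(x)$ for open balls, $B_r=B_r(0)$, $\operatorname{avg}_M$ for the mean over $M$, and $\lambda|_M$ for the restriction of a measure or a density. Point values of Sobolev functions are Lebesgue values. These give a quasi-continuous representative, see Adams and Hedberg [1996, Sec. 6.2].

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It is *Dini* if $\int_0^1\omega(r)\,dr/r<\infty$. A function $v$ *has modulus* $\omega$ if $|v(x)-v(z)|\le\omega(|x-z|)$ for all $x,z$.

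### Strong stationarity

For a feasible point we set

$$w=\psi-\bar y,\qquad A=\{w=0\},\qquad F=f+\Delta\psi,\qquad g=j'(\bar y).$$

The fine support $\tilde A_s$ of $\bar\xi$ lies in $A$ up to capacity zero. A function in $H_0^1(\Omega)$ vanishes q.e. on $\tilde A_s$ if and only if it vanishes $\bar\xi$-a.e. [Wachsmuth, 2014, Lem. A.5]. The point is *strongly stationary* if there are $p\in H_0^1(\Omega)$ and $\mu\in H^{-1}(\Omega)$ with

$$-\Delta p+g+\mu=0,\qquad \bar u=\operatorname{Proj}_{[u_a,u_b]}(p/\alpha),\tag{1.1a}$$

$$p\ge0\text{ q.e. on }A,\qquad p=0\text{ q.e. on }\tilde A_s,\tag{1.1b}$$

$$\langle\mu,v\rangle\ge0\quad\text{if }v\in H_0^1(\Omega),\ v\ge0\text{ q.e. on }A,\ v=0\text{ q.e. on }\tilde A_s.\tag{1.1c}$$

Since $p$ and $\bar u$ have the same zeros, (S) does not depend on the choice of $p$.

Every local minimizer with $\bar u\in H_0^1(\Omega)$ is strongly stationary [Wachsmuth, 2014, Thm. 5.2, Lem. 5.3]. This regularity is automatic, cf. Wachsmuth [2016, Lem. 4.4]. Indeed, local optimality and the Lipschitz continuity of the solution map give $\alpha(\bar u,h)\ge-C\|h\|_{H^{-1}}$ on the convex cone of feasible directions. The Hahn–Banach theorem yields $\tilde p\in H_0^1(\Omega)$ with $(\alpha\bar u-\tilde p,h)\ge0$ on that cone, so $\bar u=\operatorname{Proj}_{[u_a,u_b]}(\tilde p/\alpha)$.

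The assumption for our positive result is

$$F\text{ has a Dini modulus},\qquad g\in L^q(\Omega)\text{ for some }q>n/2.\tag{1.2}$$

In all proofs we divide the objective by $\alpha$ and so assume $\alpha=1$.

## 2. Basics about potentials

In this section $n\ge5$. Lower dimensions will be reduced to this case. Let $N(x)=c_n|x|^{2-n}$ be the fundamental solution of $-\Delta$, and let $G(x)=\frac{c_n}{2(n-4)}|x|^{4-n}$, so that $-\Delta G=N$. Convolutions are written $N\lambda$ and $G\lambda$. We use three classical facts.

**(N1)** If $\lambda\ge0$ has compact support and $N\lambda\le M$ on $\operatorname{supp}\lambda$, with $M\ge0$, then $N\lambda\le M$ everywhere [Landkof, 1972, Ch. I].

**(N2)** If $\phi$ vanishes outside $B_r$, $|\phi|\le M$ and $\operatorname{avg}_{B_r}|\phi|\le\eta$, then $|\nabla N\phi|\le C_M\,r\eta^{1/n}$. This follows by splitting the integral at distance $r\eta^{1/n}$.

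**(N3)** If $\Delta v=\varphi$ in $B_3$ and $\varphi$ has a Dini modulus $\omega$, then $v\in C^2(B_3)$ and

$$\sup_{B_2}|D^2v|\le C\Big(\|v\|_{L^1(B_3)}+\sup_{B_3}|\varphi|+\int_0^6\omega(r)\frac{dr}r\Big),$$

cf. Gilbarg and Trudinger [2001, Ch. 4].

Let $g$ be a function such that, for some $\gamma>0$ and all balls,

$$\operatorname{avg}_{B_r(z)}|g|\le Cr^{\gamma-2}.\tag{2.1}$$

Summing over dyadic shells gives $N\big(|g|\,\mathbb 1_{B_r(z)}\big)\le Cr^\gamma$.

**Lemma 2.1.** Let $s\ge0$ be bounded and satisfy $\Delta s\ge-|g|$ near $\overline{B_{6r}(z)}$. Then $s(z)\le\operatorname{avg}_{B_r(z)}s+Cr^\gamma$, and

$$N\big((|\Delta s|+|g|)|_{B_r(z)}\big)\le2\sup_{B_{6r}(z)}s+Cr^\gamma\quad\text{on }\mathbb R^n.$$

*Proof.* Put $\lambda=\Delta s+|g|\ge0$. The Poisson–Jensen formula reads

$$\operatorname{avg}_{\partial B_\rho(x)}s-s(x)=\int_{B_\rho(x)}\big(N(\cdot-x)-c_n\rho^{2-n}\big)\,d\lambda+O(\rho^\gamma).$$

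This gives the first claim. For $x\in\overline{B_r(z)}$ and $\rho=4r$, the integrand is at least $\frac12N(\cdot-x)$ on $B_r(z)$. This gives the second claim at such $x$. For any other $x$, projecting onto $\overline{B_r(z)}$ increases the potential. ∎

The following operator measures convexity along a hyperplane. With the $(n-1)$-dimensional disc $D_r=B_r\cap\{x_n=0\}$, define

$$T_{z,r}v=r^{-2}\big(\operatorname{avg}_{z+D_r}v-v(z)\big).$$

It annihilates $x_n^2$, and $|T_{z,r}v|\le\sup_{B_r(z)}|D^2v|$. If $v\ge0$ and $v(z)=0$, then $T_{z,r}v\ge0$.

**Lemma 2.2.** There are $c,C>0$, depending only on $n$, such that for $x\ne z$

$$\operatorname{avg}_{z+D_r}N(\cdot-x)\le Cr^{2-n},\qquad T_{z,r}N(\cdot-x)\le C(r+|x-z|)^{-n},\tag{2.2}$$

$$-CN(x-z)\le T_{z,r}G(\cdot-x)\le-c\,(r+|x-z|)^{2-n}.\tag{2.3}$$

*Proof.* By scaling, let $z=0$ and $r=1$. The first bound holds because $|\cdot|^{2-n}$ is locally integrable on $\mathbb R^{n-1}$. For $|x|\le2$ it implies the second bound, and we also have $T_{0,1}G(\cdot-x)\ge-G(x)\ge-CN(x)$. For $|x|>2$, these two estimates follow from the size of $D^2N$ and $D^2G$.

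For the upper bound in (2.3), let $\Delta'$ be the Laplacian in the first $n-1$ variables. Differentiation gives

$$\Delta'G(x)=-\tfrac12N(x)\Big(1+(n-2)\frac{x_n^2}{|x|^2}\Big)\le-\tfrac12N(x).$$

This holds distributionally on every hyperplane $\{x_n=\text{const}\}$, since the restriction of $G$ is locally in $W^{2,1}$. Hence $G(\cdot-x)+c(1+|x|)^{2-n}|\cdot|^2$ is superharmonic on $D_1$ for small $c$. The mean value inequality finishes the proof. ∎

## 3. Properties of strongly stationary points

In Sections 3 and 4 we fix a strongly stationary point satisfying (1.2).

**Lemma 3.1.**

(i) $\Delta p^\pm\ge-|g|$. The functions $p^\pm$ are locally bounded and upper semicontinuous, and every point is a Lebesgue point of both.

(ii) $\bar\xi\in L^\infty_{\rm loc}(\Omega)$, $p\,\bar\xi=0$ a.e., $w\in C^1(\Omega)$, and

$$\Delta w=F+\bar u-\bar\xi\ \text{ in }\Omega,\qquad\Delta p=g\ \text{ in the open set }\Omega\setminus A.\tag{3.1}$$

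*Proof.* Let $0\le\varphi\in C_c^\infty(\Omega)$. The functions $\pm\varphi\min(p^\pm/\varepsilon,1)$ are admissible in (1.1c). We drop the nonpositive term containing $|\nabla p^\pm|^2/\varepsilon$ and let $\varepsilon\to0$. The result is

$$0\le-\int\nabla p^\pm\cdot\nabla\varphi+\int|g|\varphi .$$

Since $q>n/2$, the equation $\Delta h=|g|$ has a continuous solution, and $p^\pm+h$ is subharmonic. This proves (i).

The first equation in (3.1) is the state equation. Test it with $\varphi(1-w/\varepsilon)^+$. Since $w=0$ $\bar\xi$-a.e.,

$$\int\varphi\,d\bar\xi\le\int|F+\bar u|\,\varphi+\int_{\{0<w<\varepsilon\}}|\nabla w||\nabla\varphi| .$$

Letting $\varepsilon\to0$ gives $\bar\xi\le|F+\bar u|$. Thus $\Delta w$ is locally bounded and $w\in C^1$. Finally, (1.1b) gives $p\,\bar\xi=0$, and (1.1c) gives $\mu=0$ on $\Omega\setminus A$. ∎

Up to Proposition 4.4 we use only Lemma 3.1, the signs $w,\bar\xi\ge0$, the projection formula, the Dini condition, and (2.1). The last holds for $g$, extended by zero, by Hölder's inequality. All these properties persist if the functions are extended to $\Omega\times\mathbb R^3$, constant in the new variables. **We may therefore assume $n\ge5$.**

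Put $\pi=(\Delta p^++|g|)|_A$. By Lemma 3.1,

$$\Delta p=\pi+\sigma,\qquad\pi\ge0,\qquad\operatorname{supp}\pi\subset A,\qquad|\sigma|\le|\Delta p^-|+|g|.$$

Suppose $p(x_0)>0$. Then $p^-(x)\to0$ as $x\to x_0$, by upper semicontinuity. Hence $\bar u=\min(p,u_b)$ near $x_0$, and Lemma 2.1 gives

$$\sup N\big(\pi|_{B_r(x_0)}\big)=O(1),\qquad\sup N\big(|\sigma|\,\big|_{B_r(x_0)}\big)=o(1)\qquad(r\to0).\tag{3.2}$$

The next lemma uses that Dini mean oscillation of the Laplacian at one point yields a Taylor expansion there, cf. Monneau [2009].

**Lemma 3.2.** If $x_0\in A$ and $p(x_0)>0$, there is a quadratic form $Q_{x_0}\ge0$ with

$$w(x_0+x)=Q_{x_0}(x)+o(|x|^2).$$

*Proof.* Let $x_0=0$ and $\operatorname{mo}(v,r)=\inf_{c\in\mathbb R}\operatorname{avg}_{B_r}|v-c|$. On a small ball, $p$ is a harmonic function plus $N\lambda$, where $N|\lambda|(0)<\infty$ by (3.2). We have

$$\operatorname{mo}(N(\cdot-x),r)\le Cr(r+|x|)^{1-n},\qquad\int_0^\infty(r+|x|)^{1-n}\,dr=CN(x).$$

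So $\operatorname{mo}(p,r)/r$ is integrable near $r=0$, and the same holds for $\bar u$ and $F$. The locally bounded function $\bar\xi$ vanishes where $p\ne0$, and the means of $p$ tend to $p(0)>0$. Therefore $\operatorname{avg}_{B_r}\bar\xi\le C\operatorname{mo}(p,r)$ for small $r$.

Fix a small $R$, and put $r_i=2^{-i}R$ and $\varphi=\Delta w-F(0)-\bar u(0)$. We have shown that

$$\operatorname{avg}_{B_r}|\varphi|\to0\quad(r\to0),\qquad\sum_i\operatorname{mo}(\varphi,r_i)<\infty .$$

Let $v_i$ be the Newtonian potential of $\varphi$ restricted to $B_{r_{i-1}}\setminus B_{r_i}$. A constant density on this shell has constant potential in $B_{r_i}$. Hence

$$|D^2v_i|+r_i|D^3v_i|\le C\operatorname{mo}(\varphi,r_{i-1})\quad\text{on }B_{r_i/2}.$$

With a function $h$ that is smooth in $B_R$ and independent of $k$,

$$w=\Big(h-\sum_{i=1}^kv_i\Big)-N\big(\varphi|_{B_{r_k}}\big).$$

As $k\to\infty$, the Hessian of the bracket is $H+o(1)$ uniformly on $B_{r_k/2}$, where $H=D^2h(0)-\sum_iD^2v_i(0)$. The last term has gradient $o(r_k)$ by (N2). Since $w\ge0$ and $w(0)=0$, we have $\nabla w(0)=0$. Thus $\nabla w(x)=Hx+o(|x|)$, and integration gives the claim. ∎

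The form $Q_{x_0}$ does not depend on the added variables, so they do not affect its rank.

## 4. The adjoint state on the support

We will show that $\bar u$ is continuous wherever $Q_{x_0}$ has rank at most one. The main tool is the following estimate. For a bounded, compactly supported function $\phi\ge0$ and a finite measure $\lambda\ge0$, put

$$\Lambda(r)=\int\frac{\phi(x)\,dx}{\max(r,|x|)^n},\qquad V(r)=\int\frac{c_n\,d\lambda(x)}{\max(r,|x|)^{n-2}}.$$

Both functions are continuous and nonincreasing, and $V(0+)=N\lambda(0)$.

**Lemma 4.1.** Let $\varepsilon,\delta,t,M>0$. Assume $N\lambda(0)\le M$, $\int\phi\le\varepsilon$, and

(a) $T_{z,r}N\phi\ge-\varepsilon$ for $z\in B_1\cap\operatorname{supp}\lambda$ and $0<r\le1$;

(b) $N\lambda\ge t+2\delta$ a.e. on $B_1\cap\{\phi>0\}$.

Then $\Lambda(r)\le C(n,M,\delta)\,\varepsilon$ for all $r\in(0,1]$ with $V(r)\le t$.

*Proof.* Choose $L\ge2$ with $\big((1-1/L)^{2-n}-1\big)M\le\delta$. For $r\ge1/L$ we have $\Lambda(r)\le L^n\varepsilon$.

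Let $r<1/L$ and $V(r)\le t$. On $B_r$, the part of $\lambda$ outside $B_{Lr}$ has potential at most $(1-1/L)^{2-n}V(r)\le t+\delta$. So (b) gives

$$N\big(\lambda|_{B_{Lr}}\big)\ge\delta\quad\text{a.e. on }B_r\cap\{\phi>0\}.$$

For $z\in B_{Lr}\cap\operatorname{supp}\lambda$, apply the first bound in (2.2) to $\phi|_{B_r}$ and the second to the rest of $\phi$. With (a), this yields

$$-\varepsilon\le T_{z,r}N\phi\le C\Lambda(r)-r^{-2}N\big(\phi|_{B_r}\big)(z).$$

By the symmetry of $N$, the last two inequalities combine to

$$\delta\int_{B_r}\phi\le\int_{B_{Lr}}N\big(\phi|_{B_r}\big)\,d\lambda\le Cr^2\big(\varepsilon+\Lambda(r)\big)\lambda(B_{Lr}).$$

Since $\Lambda'(r)=-nr^{-n-1}\int_{B_r}\phi$, we obtain

$$-\frac d{dr}\log\big(\varepsilon+\Lambda(r)\big)\le Cr^{1-n}\lambda(B_{Lr}).$$

Because $V$ is monotone, this holds at all radii between $r$ and $1/L$. The integral of the right-hand side over $(0,\infty)$ is a constant multiple of $N\lambda(0)\le M$. Integration proves the lemma. ∎

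Now fix $x_0\in A$ with $p(x_0)>0$ such that $Q=Q_{x_0}$ has rank at most one. After a rotation, $Q$ is a multiple of $x_n^2$, so $T_{z,r}Q=0$.

For $A\ni x_k\to x_0$ and $r_k\to0$, define

$$w_k(x)=r_k^{-2}w(x_k+r_kx),\qquad(p_k,u_k,\xi_k,F_k)(x)=(p,\bar u,\bar\xi,F)(x_k+r_kx).$$

We call $(x_k,r_k)$ *flat at level* $m>0$ if $w_k\to Q$ locally uniformly and $p_k\to m$ in $L^1_{\rm loc}(\mathbb R^n)$. Lemmas 3.1 and 3.2 show that

$$(x_k,r_k)\text{ is flat at level }p(x_0)\text{ whenever }|x_k-x_0|=o(r_k).\tag{4.1}$$

We record some consequences of flatness at level $m$. The functions $\xi_k$ are uniformly bounded on each ball and vanish where $p_k\ne0$, so $\xi_k\to0$ in $L^1_{\rm loc}$. Passing to the limit in (3.1) gives

$$\Delta Q=F(x_0)+\min(m,u_b).\tag{4.2}$$

Let $\pi_k,\sigma_k$ be the rescalings of $\pi,\sigma$, restricted to $B_4$, so that $\Delta p_k=\pi_k+\sigma_k$ in $B_4$. Newtonian potentials are invariant under this rescaling. Thus (3.2) gives

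$$\sup N\pi_k\le M,\qquad\sup N|\sigma_k|\to0.$$

These bounds hold equally with $B_5$ in place of $B_4$. In particular, the mass of the rescaled $|\sigma|$ in $B_5$ tends to zero. Since $\Delta p_k\to0$ distributionally, testing with a cut-off function gives $\pi_k(B_4)\to0$.

Consequently, the harmonic function $p_k-m+N\pi_k+N\sigma_k$ tends to zero in $L^1(B_4)$, and hence in $C^1(\overline{B_3})$. We conclude that

$$p_k=m-N\pi_k+o(1)\quad\text{uniformly on }B_3.\tag{4.3}$$

This holds at every point, since each term is the limit of its means.

**Lemma 4.2.** If $(x_k,r_k)$ is flat at a level $m\le u_b$, then $p(x_k)\to m$.

*Proof.* Let $s=(p^+-u_b)^+$, so that $\bar u=p-s$ near $x_0$. As a maximum of two subsolutions, $s$ satisfies $\Delta s\ge-|g|$. Its rescalings $s_k$ tend to zero in $L^1_{\rm loc}$. By Lemma 2.1 they tend to zero locally uniformly, and the potential of $|\Delta s_k|$ restricted to $B_4$ tends to zero uniformly. The argument leading to (4.3) therefore gives

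$$u_k=m-N\pi_k-N\tilde\sigma_k+h_k,\qquad\sup N|\tilde\sigma_k|\to0,\qquad h_k\to0\text{ in }C^1(\overline{B_3}),$$

where $\tilde\sigma_k=\sigma_k-(\Delta s_k)|_{B_4}$.

Put $\phi_k=\xi_k|_{B_3}$ and

$$R_k=w_k-Q-G\pi_k-G\tilde\sigma_k-N\phi_k .$$

The two $G$-potentials are continuous, because $G(x)=C|x|^2N(x)$ and $N\pi_k$, $N|\tilde\sigma_k|$ are bounded. We have $R_k\to0$ in $L^1(B_3)$. By (3.1) and (4.2), $\Delta R_k=F_k-F(x_0)+h_k$ in $B_3$. The Dini condition and (N3) give $D^2R_k\to0$ uniformly on $B_2$. Moreover, $|T_{z,r}G\tilde\sigma_k|\le C\sup N|\tilde\sigma_k|$ by (2.3).

Hence there are $\varepsilon_k\to0$ with $\int\phi_k\le\varepsilon_k$ and

$$0\le T_{z,r}w_k\le\varepsilon_k+T_{z,r}G\pi_k+T_{z,r}N\phi_k\tag{4.4}$$

for all $z\in B_1$ with $w_k(z)=0$ and all $r\le1$.

We apply Lemma 4.1 to $\phi_k$ and $\pi_k$, with $t=m/2$ and $\delta=m/8$. Condition (a) follows from (4.4), since $T_{z,r}G\pi_k\le0$. Condition (b) follows for large $k$ from (4.3), since $p_k=0$ a.e. on $\{\phi_k>0\}$. Thus $\Lambda_k(r)\le C\varepsilon_k$ whenever $V_k(r)\le m/2$.

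On the other hand, (4.4) at $z=0$ and Lemma 2.2 give $cV_k(r)\le\varepsilon_k+C\Lambda_k(r)$. So for $r\in(0,1]$,

$$V_k(r)\le m/2\quad\Longrightarrow\quad V_k(r)\le C\varepsilon_k .$$

Since $V_k$ is continuous and $V_k(1)\to0$, we get $V_k\le C\varepsilon_k$ on all of $(0,1]$ for large $k$. Hence $N\pi_k(0)\to0$, and (4.3) gives the claim. ∎

If $p(x_0)>u_b$, we first descend to a scale at which $p$ is close to $u_b$.

**Lemma 4.3.** We have $\liminf_{A\ni x\to x_0}p(x)\ge\bar u(x_0)$.

*Proof.* Put $m=p(x_0)$. If $m\le u_b$, apply (4.1) and Lemma 4.2. So let $m>u_b$, and suppose that $A\ni x_k\to x_0$ with $\sup_kp(x_k)<u_b$. Choose $r_k$ as in (4.1), and set

$$\phi_k=(u_b-u_k+\xi_k)|_{B_3}\ge0,\qquad R_k=w_k-Q-N\phi_k .$$

The functions $\phi_k$ are uniformly bounded and tend to zero in $L^1$. By (4.2), $\Delta R_k=F_k-F(x_0)$ in $B_3$, so $D^2R_k\to0$ uniformly on $B_2$. This gives condition (a) of Lemma 4.1 for $\phi_k$ and $\pi_k$, with some $\varepsilon_k\to0$.

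We have $p_k\le u_b$ a.e. on $\{\phi_k>0\}$. By (4.3), condition (b) holds with $t=m-u_b-3\delta$, for each small $\delta>0$ and all large $k$. Also $V_k(1)<t<V_k(0+)$ for large $k$, so $V_k$ attains the value $t$. Lemma 4.1 and a diagonal choice $\delta\to0$ provide $\rho_k\in(0,1)$ with

$$V_k(\rho_k)\to m-u_b,\qquad\Lambda_k(\rho_k)\to0 .$$

Choose $\kappa_k\to0$ so slowly that $\kappa_k^{-n}\Lambda_k(\rho_k)\to0$. Then $\rho_k'=\kappa_k\rho_k$ satisfies $\Lambda_k(\rho_k')\to0$.

We claim that $(x_k,r_k\rho_k')$ is flat at level $u_b$. Fix $L\ge1$. On $B_{L\rho_k'}$ we have

$$N\pi_k\ge(1+L\kappa_k)^{2-n}V_k(\rho_k),$$

so $p_k\le u_b+o(1)$ there by (4.3). In the other direction,

$$\operatorname{avg}_{B_{2L\rho_k'}}(u_b-p_k)^+\le\operatorname{avg}_{B_{2L\rho_k'}}\phi_k\le C\Lambda_k(\rho_k')\to0 .$$

This proves the required convergence of $p$.

To treat $w$, split $\phi_k$ at the radius $2L\rho_k'$. On $B_{L\rho_k'}$, the potential of the outer part has Hessian $O(\Lambda_k(\rho_k'))$. The potential of the inner part has gradient $o(\rho_k')$ by (N2). The function $w_k-Q=R_k+N\phi_k$ vanishes at $0$ together with its gradient. Hence it is $o((\rho_k')^2)$ on $B_{L\rho_k'}$, and the claim follows.

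Lemma 4.2 now gives $p(x_k)\to u_b$, a contradiction. ∎

**Proposition 4.4.** If $x_0\in A$, $p(x_0)>0$ and $\operatorname{rank}Q_{x_0}\le1$, then $\bar u$ is continuous at $x_0$.

*Proof.* Use (4.3) with $x_k=x_0$ and $m=p(x_0)$. By Lemma 4.3,

$$N\big(\pi_k|_{B_2}\big)\le m-\bar u(x_0)+o(1)$$

on the support of $\pi_k|_{B_2}$. By (N1), this holds everywhere. The potential of the rest of $\pi_k$ tends to zero uniformly on $B_1$, because its mass does. Hence $\liminf_{x\to x_0}p(x)\ge\bar u(x_0)$. Upper semicontinuity gives $\limsup_{x\to x_0}p(x)\le p(x_0)$. The projection formula yields the claim. ∎

We return to the original dimension $n\ge2$.

**Theorem 4.5.** Let $(\bar y,\bar u,\bar\xi)$ be a strongly stationary point of (P), for instance a local minimizer, and assume (1.2). Then $\bar u$ is continuous at quasi-every point of $\Omega$, and (S) holds. Moreover, $\operatorname{supp}\bar\xi\cap\{p>0\}$ is covered by countably many Lipschitz graphs of dimension $n-2$.

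*Proof.* By Lemma 3.1, $p$ is continuous outside $A$ and at each of its zeros. By Proposition 4.4, the discontinuities of $\bar u$ therefore lie in $E_-\cup E_+$, where

$$E_-=A\cap\{p<0\},\qquad E_+=\{x\in A:\ p(x)>0,\ \operatorname{rank}Q_x\ge2\}.$$

The set $E_-$ has capacity zero by (1.1b).

Let $x\in E_+$. Lemma 3.2 gives $\operatorname{dist}(z-x,\ker Q_x)=o(|z-x|)$ as $A\ni z\to x$. Fix a countable dense family of $(n-2)$-dimensional subspaces. For some member $L$ of this family and some $i\in\mathbb N$,

$$\operatorname{dist}(z-x,L)\le\tfrac12|z-x|\quad\text{for all }z\in A\cap B_{1/i}(x).$$

Any set of diameter less than $1/i$ whose points share the pair $(L,i)$ is a Lipschitz graph over a subset of $L$. So $E_+$ is covered by countably many such graphs. Sets of finite $\mathcal H^{n-2}$-measure have capacity zero [Adams and Hedberg, 1996, Sec. 5.1], and hence so does $E_+$.

Finally, suppose that $\bar u$ is continuous and nonzero at $x$. Then $p\,\bar\xi=0$ forces $\bar\xi=0$ near $x$. Thus $\operatorname{supp}\bar\xi\cap\{p\ne0\}\subset E_-\cup E_+$. ∎

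## 5. Counterexamples

**Theorem 5.1.** Let $\Omega$, $\alpha$ and $u_a<0<u_b$ be given. In each case below there are a constant obstacle $\psi>0$, a source $f$, and $g\in H^{-1}(\Omega)$ with the following properties. Problem (P) with $j(y)=\langle g,y\rangle$ has a unique global minimizer, $0\le\bar u<u_b$, and $p=\alpha\bar u$ equals a positive constant on a compact set $Z\subset\operatorname{supp}\bar\xi$.

(a) Let $n\ge2$ and let $\omega$ be any non-Dini modulus. Then $f$ has modulus $\omega$, $g\in C_c^\infty(\Omega)$, and $Z$ is a subset of a hyperplane with $\mathcal H^{n-1}(Z)>0$.

(b) Let $n\ge3$. Then $f\in C_c^\infty(\Omega)$, $g\in L^{n/2}(\Omega)$, and $Z$ is as in (a).

(c) Let $n\ge3$. Then $f,g\in C_c^\infty(\Omega)$ and $\mathcal H^{n-2}(Z)>0$.

In (a) and (b), $Z$ has positive capacity by the trace theorem, so (S) fails. Case (c) shows that the dimension $n-2$ in Theorem 4.5 is attained.

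Put

$$Q_1(x)=x_1^2,\qquad Q_2(x)=\tfrac12(x_1^2+x_2^2).$$

The zero set of $Q_1$ has positive capacity. Into $Q_2$ we can insert a small region of positive contact force, at the price of arbitrarily small smooth changes of the data. The construction connects these two forms.

### 5.1. Changing the rank

Assume $0\in\Omega$ and fix a ball $B=B_\rho$ with $\overline B\subset\Omega$. Let $Q=Q_1$ in cases (a) and (b), and $Q=Q_2$ in case (c). Put $\Sigma=\{Q=0\}$. Choose a compact set $Z\subset\Sigma\cap B$ that is nowhere dense in $\Sigma$ and has positive measure in $\Sigma$.

There are distinct points $z_k\in(\Sigma\cap B)\setminus Z$ whose accumulation points form exactly $Z$. To obtain them, enumerate a union of finite sets that converge to $Z$ in Hausdorff distance. With $d_k=\operatorname{dist}(z_k,Z)$, choose disjoint balls

$$B^k=B_{R_k}(z_k)\subset B,\qquad R_k\le\min(d_k/2,d_k^2).$$

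If $B^k$ meets $B_r(x)$ with $x\in Z$, then $d_k\le2r$, so $B^k$ lies within distance $4r^2$ of $\Sigma$. Consequently,

$$\textstyle\bigcup_kB^k\text{ has density zero at every point of }Z.\tag{5.1}$$

Take $\zeta\in C_c^\infty(\Omega;[0,1])$ with $\zeta=1$ on $B$, and set

$$w^0=\zeta Q+1-\zeta,\qquad u^0=\zeta,\qquad f^0=\Delta w^0-u^0\in C_c^\infty(\Omega).$$

We modify these to functions $w^1\ge0$, $0\le u^1\le2$ and $f^1$ such that, for some radii $0<\rho_k<R_k/4$,

$$\Delta w^1=f^1+u^1\ \text{ in }\Omega,\qquad w^1=Q_2(\cdot-z_k),\ \ u^1=1\ \text{ on }B_{4\rho_k}(z_k).\tag{5.2}$$

In case (c) no modification is needed.

In the other cases, fix a smooth $\Theta:\mathbb R\to[0,1]$ with $\Theta=0$ on $(-\infty,0]$ and $\Theta=1$ on $[1,\infty)$. For each $k$ we will choose finitely many $c_i\ge0$ with sum one, using only integers $i\ge0$ with $e^{-i}<R_k$. With $r=|x-z_k|$, put

$$\theta(t)=\sum_ic_i\Theta(t-i),\qquad v_k(x)=\theta(-\log r)\,(Q_2-Q_1)(x-z_k).$$

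Then $v_k\in C_c^\infty(B^k)$ and $|\nabla v_k|\le CR_k$. So $w^1=w^0+\sum_kv_k$ converges in $C^1$. On $B^k$, it is a pointwise convex combination of $Q_1(\cdot-z_k)$ and $Q_2(\cdot-z_k)$, and it equals the latter near $z_k$.

Since $Q_2-Q_1$ is harmonic,

$$e_k:=\Delta v_k=\frac{(Q_2-Q_1)(x-z_k)}{r^2}\,\big(\theta''-(n+2)\theta'\big)(-\log r).$$

In particular, $e_k$ vanishes near $z_k$, and

$$|e_k|+r|\nabla e_k|+r^2|D^2e_k|\le Cc_i\quad\text{for }e^{-i-1}\le r\le e^{-i}.\tag{5.3}$$

This error can be absorbed by the source or by the control.

*Case (a).* Since $\omega$ is not Dini, $\sum_i\omega(e^{-i})=\infty$. We can therefore choose $c_i\le\omega(e^{-i-1})$. Then $|e_k|+r|\nabla e_k|\le C\omega(r)$.

Consider two points at distance $h$, and let $r$ be the larger of their distances to $z_k$. If $h\ge r/2$, the values of $e_k$ differ by at most $C\omega(2h)\le2C\omega(h)$. If $h<r/2$, the gradient bound gives the same estimate, because $\omega(t)/t$ is nonincreasing. So $e_k$ has modulus $C\omega$, uniformly in $k$. The supports are disjoint, and hence $\sum_ke_k$ has modulus $2C\omega$. We set

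$$u^1=u^0,\qquad f^1=f^0+\sum_ke_k.$$

*Case (b).* Take $c_i=1/T$ for $T$ consecutive indices. Since $n\ge3$, (5.3) gives

$$\|e_k\|_{L^\infty}+\|e_k\|_{H^1}\le C/T,\qquad\int|\Delta e_k|^{n/2}\le CT^{1-n/2}.$$

Choose $T=T_k$ so large that $\|e_k\|_{L^\infty}+\|e_k\|_{H^1}+\|\Delta e_k\|_{L^{n/2}}\le2^{-k}$. We set

$$u^1=u^0+\sum_ke_k,\qquad f^1=f^0.$$

Then $u^1\in H_0^1(\Omega)$ and $\Delta u^1\in L^{n/2}(\Omega)$. In both cases (5.2) holds.

### 5.2. Inserting the contact force

Lemma A.1 provides ellipsoids $E_\varepsilon\subset\overline{B_1}$, centred at $0$, and functions $W_\varepsilon,U_\varepsilon\ge0$ that vanish on $E_\varepsilon$. They satisfy $\Delta W_\varepsilon=1+U_\varepsilon-\mathbb 1_{E_\varepsilon}$, and $\Delta U_\varepsilon$ is a nonnegative measure on $\partial E_\varepsilon$. As $\varepsilon\to0$, they converge to $Q_2$ and $1$, respectively, in $C^\infty_{\rm loc}(\mathbb R^n\setminus\overline{B_1})$.

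Fix $\chi\in C_c^\infty(B_3;[0,1])$ with $\chi=1$ on $B_2$. With $\hat x=(x-z_k)/\rho_k$, define

$$a_k(x)=\rho_k^2\big[\chi(W_{\varepsilon_k}-Q_2)\big](\hat x),\qquad b_k(x)=\big[\chi(U_{\varepsilon_k}-1)\big](\hat x),\qquad E^k=z_k+\rho_kE_{\varepsilon_k}.$$

Then

$$\Delta a_k=b_k-\mathbb 1_{E^k}+f_k,\qquad\Delta b_k=\mu_k+g_k.$$

Here $\mu_k\ge0$ is supported on $\partial E^k$. The functions $f_k,g_k$ are smooth, are supported in $\{2\le|\hat x|\le3\}$, and tend to zero with all derivatives as $\varepsilon_k\to0$. Choose $\varepsilon_k$ so small that

$$\|f_k\|_{C^k}+\|g_k\|_{C^k}\le2^{-k},\qquad U_{\varepsilon_k}\le2\text{ on }B_3.$$

The second bound follows from the convergence on $\partial B_3$ and subharmonicity.

Since $|b_k|\le1$ and $\Delta b_k$ has total mass zero,

$$\int|\nabla b_k|^2\le\mu_k(\mathbb R^n)+\|g_k\|_{L^1}\le2\|g_k\|_{L^1}.$$

So $\sum_kb_k$ converges in $H_0^1(\Omega)$. The same holds for $\sum_ka_k$, because the functions $\Delta a_k$ are uniformly bounded and have disjoint supports. We define

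$$\psi=1,\qquad\bar y=1-w^1-\sum_ka_k,\qquad\bar u=u^1+\sum_kb_k,\qquad\bar\xi=\sum_k\mathbb 1_{E^k},$$

$$f=f^1+\sum_kf_k,\qquad g=\Delta u^1+\sum_kg_k.$$

The last two series define functions in $C_c^\infty(\Omega)$.

*Proof of Theorem 5.1.* By (5.2), $-\Delta\bar y=\bar u-\bar\xi+f$, and $\bar y$ has compact support in $\Omega$. The cut-off only forms convex combinations of nonnegative functions, so $\psi-\bar y\ge0$ and $0\le\bar u\le2$. Both $\psi-\bar y$ and $\bar u$ vanish on every $E^k$. Hence $(\bar y,\bar u,\bar\xi)$ solves the obstacle problem and $\langle\bar\xi,\bar u\rangle=0$.

Let $(y,u,\xi)$ be any solution of the obstacle problem with $u\in L^2(\Omega)$, and let $J$ denote the objective. We use the expansion familiar from Kunisch and Wachsmuth [2012] and Christof and Wachsmuth [2021, Lem. 3.1]. Since $\Delta\bar u-g=\sum_k\mu_k$ in $H^{-1}(\Omega)$,

$$J(y,u)-J(\bar y,\bar u)=\sum_k\langle\mu_k,\bar y-y\rangle+\langle\xi,\bar u\rangle+\tfrac12\|u-\bar u\|_{L^2}^2\ge\tfrac12\|u-\bar u\|_{L^2}^2 .$$

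The inequality holds because $\bar y=\psi\ge y$ q.e. on $E^k$ and $\bar u\ge0$. So our point is the unique global minimizer in the absence of control bounds, and it satisfies a quadratic growth condition.

Since $z_k\in E^k$, the support of $\bar\xi$ contains $Z$. On the other hand, $\bar u$ is bounded and equals $1$ on $B\setminus\bigcup_kB^k$. By (5.1), its Lebesgue value is $1$ at every point of $Z$.

Finally, multiply $\psi,f,g,\bar y,\bar u,\bar\xi$ by a small positive constant. This makes the control bounds inactive, so (1.1a) forces $p=\bar u$. In case (a) it also gives $f$ the modulus $\omega$, since the smooth part of $f$ is bounded and Lipschitz, and $\omega(h)\ge\omega(1)\min(h,1)$. ∎

**Corollary 5.2.** Fix $\Omega\subset\mathbb R^n$ with $n\ge2$, $\alpha>0$ and $u_a<0<u_b$. Let $j(y)=\frac12\|y-y_d\|_{L^2(\Omega)}^2$. Then (S) holds at all local minimizers, for all $f,\psi\in C^\infty(\mathbb R^n)$ and all $y_d\in L^2(\Omega)$, if and only if $n\le3$.

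*Proof.* For $n\le3$, apply Theorem 4.5 with $q=2$. For $n\ge4$, the function $g$ from Theorem 5.1(b) lies in $L^2(\Omega)$. With $y_d=\bar y-g$,

$$j(y)=\langle g,y\rangle+\tfrac12\|y-\bar y\|_{L^2}^2+\text{const},$$

so the minimizer is unchanged. ∎

The same choice of $y_d$ turns cases (a) and (c) into tracking problems with $y_d\in C_c^1(\Omega)$.

### 5.3. The condition on $\mu$

Under (1.2), Theorem 4.5 allows us to write $\operatorname{supp}\bar\xi$ in place of $\tilde A_s$ in (1.1b). The same replacement in (1.1c) loses information, even for smooth data.

A countable dense set has capacity zero. Hence there are functions $0\le e\in H_0^1(\Omega)$ of arbitrarily small norm with $e\ge1$ on a dense open set $O$. Fix $0\ne v_0\in C_c^\infty(\Omega;[0,1])$. For small $e$, the function $v=(v_0-e)^+$ is nonzero and vanishes on $O$.

Take $\psi=0$, $j(y)=\int_\Omega y$, and a smooth bounded $f\ge0$ with $\{f>0\}=O$. At the feasible point $(0,0,f)$, (1.1a) forces $p=0$ and $\mu=-1$. Since $\operatorname{supp}\bar\xi=\Omega$, the system written entirely with the ordinary support is satisfied. But $v$ is admissible in (1.1c), and $\langle\mu,v\rangle<0$. The point is therefore not strongly stationary, and so not a local minimizer.

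## A. Solutions with ellipsoidal contact set

The formulas below are variants of the classical potentials of ellipsoids in confocal coordinates, see Kellogg [1929, Ch. VII]. For $0<\varepsilon<1$, let $\beta_1=\beta_2=\varepsilon^2$ and $\beta_i=1$ for $i\ge3$. Put

$$P(x,s)=\sum_{i=1}^n\frac{x_i^2}{\beta_i+s},\qquad d(s)=\prod_{i=1}^n(\beta_i+s)^{1/2}=(\varepsilon^2+s)(1+s)^{(n-2)/2},$$

and $E_\varepsilon=\{P(\cdot,0)\le1\}$. Let $\tau(x)=0$ on $E_\varepsilon$. Elsewhere, let $\tau(x)>0$ solve $P(x,\tau)=1$. With $\ell=\log\varepsilon^{-2}$ and $\kappa(s)=\varepsilon^2+s/\ell$, define

$$U_\varepsilon(x)=\frac1\ell\int_0^{\tau(x)}\frac{ds}{d(s)},\qquad W_\varepsilon(x)=\frac14\int_0^{\tau(x)}\big(P(x,s)-1\big)\frac{\kappa(s)}{d(s)}\,ds .$$

**Lemma A.1.** The functions $U_\varepsilon\in C^{0,1}_{\rm loc}(\mathbb R^n)$ and $W_\varepsilon\in C^{1,1}_{\rm loc}(\mathbb R^n)$ are nonnegative and vanish on $E_\varepsilon$. The distribution $\Delta U_\varepsilon$ is a nonnegative measure on $\partial E_\varepsilon$, and

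$$\Delta W_\varepsilon=1+U_\varepsilon-\mathbb 1_{E_\varepsilon}.$$

As $\varepsilon\to0$, we have $U_\varepsilon\to1$ and $W_\varepsilon\to Q_2$ in $C^\infty_{\rm loc}(\mathbb R^n\setminus\overline{B_1})$.

*Proof.* The signs are clear. The function $\tau$ is smooth outside $E_\varepsilon$, up to the boundary. With $S=\sum_ix_i^2(\beta_i+\tau)^{-2}$, implicit differentiation gives

$$\partial_i\tau=\frac{2x_i}{(\beta_i+\tau)S},\qquad|\nabla\tau|^2=\frac4S,\qquad\Delta\tau=\frac2S\sum_i\frac1{\beta_i+\tau}=|\nabla\tau|^2\frac{d'(\tau)}{d(\tau)} .$$

So $U_\varepsilon$ is harmonic outside $E_\varepsilon$. Being continuous, nonnegative and harmonic where it is positive, it is subharmonic on $\mathbb R^n$.

Next,

$$\partial_iW_\varepsilon=\frac{x_i}2\int_0^\tau\frac{\kappa\,ds}{(\beta_i+s)\,d},$$

which is locally Lipschitz on $\mathbb R^n$. Outside $E_\varepsilon$ we have $\sum_ix_i\,\partial_i\tau/(\beta_i+\tau)=2$. Integration by parts then gives

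$$\Delta W_\varepsilon=\int_0^\tau\frac{\kappa\,d'}{d^2}\,ds+\frac{\kappa(\tau)}{d(\tau)}=\frac{\kappa(0)}{d(0)}+\int_0^\tau\frac{\kappa'}d\,ds=1+U_\varepsilon .$$

On a compact subset of $\mathbb R^n\setminus\overline{B_1}$, the bounds $|x|^2-1\le\tau\le|x|^2$ keep $\tau$ in a compact subset of $(0,\infty)$. Uniformly for such $\tau$, as $\varepsilon\to0$,

$$\frac1\ell\int_0^\tau\frac{ds}d\to1,\qquad\int_0^\tau\frac\kappa d\,ds\to0,\qquad\int_0^\tau\frac{\varepsilon^2\,ds}{(\varepsilon^2+s)\,d}\to1,\qquad\frac1\ell\int_0^\tau\frac{s\,ds}{(\varepsilon^2+s)\,d}\to1 .$$

Hence $U_\varepsilon\to1$ and $W_\varepsilon\to\frac12(x_1^2+x_2^2)$ locally uniformly outside $\overline{B_1}$. These functions are harmonic and biharmonic there, respectively, so all derivatives converge as well. ∎

## References

D. R. Adams and L. I. Hedberg. *Function Spaces and Potential Theory*. Springer, 1996.

I. Blank. Sharp results for the regularity and stability of the free boundary in the obstacle problem. *Indiana Univ. Math. J.*, 50:1077–1112, 2001.

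L. A. Caffarelli and A. Friedman. The obstacle problem for the biharmonic operator. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)*, 6:151–184, 1979.

C. Christof and G. Wachsmuth. On second-order optimality conditions for optimal control problems governed by the obstacle problem. *Optimization*, 70, 2021. arXiv:1906.09065.

J. Frehse. On the regularity of the solution of the biharmonic variational inequality. *Manuscripta Math.*, 9:91–103, 1973.

D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

F. Harder and G. Wachsmuth. Comparison of optimality systems for the optimal control of the obstacle problem. *GAMM-Mitt.*, 40:312–338, 2018.

O. D. Kellogg. *Foundations of Potential Theory*. Springer, 1929.

K. Kunisch and D. Wachsmuth. Sufficient optimality conditions and semi-smooth Newton methods for optimal control of stationary variational inequalities. *ESAIM Control Optim. Calc. Var.*, 18:520–547, 2012.

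N. S. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.

F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.*, 22:130–185, 1976.

R. Monneau. Pointwise estimates for Laplace equation. Applications to the free boundary of the obstacle problem with Dini coefficients. *J. Fourier Anal. Appl.*, 15:279–335, 2009.

A.-T. Rauls and G. Wachsmuth. Generalized derivatives for the solution operator of the obstacle problem. *Set-Valued Var. Anal.*, 28, 2020. arXiv:1806.05052.

D. G. Schaeffer. Some examples of singularities in a free boundary. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)*, 4:133–144, 1977.

G. Wachsmuth. Strong stationarity for optimal control of the obstacle problem with control constraints. *SIAM J. Optim.*, 24:1914–1932, 2014.

G. Wachsmuth. Towards M-stationarity for optimal control of the obstacle problem with control constraints. *SIAM J. Control Optim.*, 54:964–986, 2016.
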